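# A SHORT PROOF OF THE ROBUSTNESS OF AN OVERLAPPING SCHWARZ PRECONDITIONER FOR UNCONSTRAINED ELLIPTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Gong and Yan proposed a positive definite two level additive Schwarz preconditioner for the optimal control of the planar Poisson equation, with the control acting on the whole domain. For linear finite elements and generous overlap, they bounded the condition number independently of the mesh sizes and the regularization parameter. We give a short self-contained proof of this theorem. We split one explicit test function over the subspaces and pair its pieces with the local solves. No saddle point theory, abstract Schwarz theory or quasi-interpolation estimate is used. In the same setting, the argument also gives uniform convergence of GMRES, in a weighted energy inner product, for their indefinite preconditioner.

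**Key words.** Additive Schwarz method, elliptic optimal control problem, parameter robust preconditioner, MINRES, GMRES.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain, $f,y_d\in L^2(\Omega)$ and $\alpha>0$. This paper concerns the control problem

$$\min_{u\in L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1}$$

subject to

$$-\Delta y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2}$$

The optimal control is $u=-p/\alpha$, where the state and the adjoint state $y,p\in H_0^1(\Omega)$ solve

$$-\Delta y=f-\alpha^{-1}p,\qquad -\Delta p=y-y_d. \tag{3}$$

Discretizing (3) gives a symmetric indefinite system whose conditioning depends on both the mesh and $\alpha$.

Block preconditioners that remove this dependence were obtained from weighted norms in [10, 15], and a robust multigrid method is analyzed in [2]. For nonoverlapping domain decomposition we refer to [1, 9], and for the Schwarz alternating method to [8]. Additive Schwarz methods are treated in [5, 13] for elliptic equations, in [3] for parabolic time steps, and in [6] for abstract indefinite problems.

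Tan, Gong and Yan [12] introduced a two level overlapping preconditioner $P_{\rm SPD}$ for (3). Their main result, [12, Theorem 4.6], gives uniform inf-sup, continuity and condition number bounds. Its proof has three stages.

1. Babuška–Brezzi theory for a three field system gives stability in a weighted norm.
2. Abstract Schwarz theory shows that this norm is equivalent to the norm induced by the preconditioner. The required decomposition rests on stability and approximation estimates for a coarse quasi-interpolant, and on interpolation estimates for piecewise quadratics.
3. Stability is transferred from one norm to the other.

The shortest proof known to us from the literature replaces the first stage by the results of [15], or by the explicit test function of Brenner, Liu and Sung [2, (2.4)–(2.6)]. It keeps the other two stages.

Here we split that test function over the subspaces and insert the pieces into the local problems. This bounds the indefinite preconditioned operator from both sides at once, and the two norms are never compared. The splitting comes from one formula, estimated through the supremum and the oscillation on each fine triangle. The only facts taken from outside are the Poincaré inequality and the equivalence of norms for affine functions on a triangle.

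Several ideas are borrowed, although we prove each in the form needed. The test function is that of [2]. The use of patch averages goes back to Clément [4], and the expansion in two partitions of unity is reviewed in [7, Section 4]. Bounding the coarse component by subtraction is familiar from spectral coarse spaces [11]. The Cauchy–Schwarz step is the one behind Lions' lemma for definite problems [13, Chapter 2]. Our contribution is to combine them into a direct argument for the indefinite operator. Since this argument does not need definite local solvers, it also applies to the preconditioner $P_{\rm SI}$ for (1)–(2), whose robustness was left unproved in [12].

Sections 2 and 3 fix the discretization and the preconditioner. Section 4 contains the whole proof. Section 5, which the proof does not need, recovers the dependence on the overlap found in [12] and treats $P_{\rm SI}$. Numerical experiments for both preconditioners can be found in [12, Section 6].

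We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product of functions or of pairs, and $\|\cdot\|_{0,G}$, $|\cdot|_{1,G}$ for the $L^2(G)$ norm and the $H^1(G)$ seminorm. We set

$$\varepsilon=\alpha^{1/2},\qquad \|v\|_{\varepsilon,G}^2=\|v\|_{0,G}^2+\varepsilon|v|_{1,G}^2,\qquad \operatorname{osc}_G v=\sup_G v-\inf_G v,$$

and omit $G$ when $G=\Omega$. The constants in $\lesssim$ and $\simeq$ depend only on the shape regularity and quasi-uniformity of the meshes and on the numbers $\beta$, $N^C$ below. They never depend on $h$, $H$ or $\alpha$.

## 2. The discrete problem and the space decomposition

Let $\mathcal T_H=\{\Omega_1,\dots,\Omega_N\}$ be a shape-regular, quasi-uniform triangulation of $\Omega$ into open triangles with diameters $H_i$, and let $H=\max_iH_i$. Let $\mathcal T_h$ be a regular refinement with largest diameter $h$. The corresponding continuous piecewise linear spaces are $V_H\subset V_h\subset H_0^1(\Omega)$, and $I_h$ is nodal interpolation on $\mathcal T_h$.

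Put $Z_h=V_h\times V_h$, $a(\phi,\psi)=\int_\Omega\nabla\phi\cdot\nabla\psi\,dx$ and

$$k((y,p),(\phi,\psi))=(y,\phi)-a(\phi,p)-a(y,\psi)-\alpha^{-1}(p,\psi).$$

The discrete solution $w_h\in Z_h$ of (3) satisfies

$$k(w_h,(\phi,\psi))=(y_d,\phi)-(f,\psi)\qquad\forall(\phi,\psi)\in Z_h. \tag{4}$$

Each $\Omega_i$ is enlarged to an open set $\hat\Omega_i\subset\Omega$ whose boundary consists of fine edges. The following hypotheses are taken from [12].

**Assumption 2.1.** *There is $\beta>0$ such that*

$$\operatorname{dist}(\partial\hat\Omega_i\cap\Omega,\ \partial\Omega_i\cap\Omega)\ge\beta H_i,\qquad i=1,\dots,N.$$

*Moreover, the sets $\hat\Omega_i$ fall into at most $N^C$ classes, each consisting of pairwise disjoint sets.*

Let $V_0=V_H$. For $i\ge1$, let $V_i$ consist of the functions in $V_h$ that vanish outside $\hat\Omega_i$. Put $Z_i=V_i\times V_i$ and $m=N^C+1$. A point lies in at most $N^C$ of the sets $\hat\Omega_i$, so the pointwise Cauchy–Schwarz inequality gives

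$$\Big\|\sum_{i=0}^Nv_i\Big\|_\varepsilon^2\le m\sum_{i=0}^N\|v_i\|_\varepsilon^2\qquad(v_i\in V_i). \tag{5}$$

## 3. Definition of the preconditioner $P_{\rm SPD}$

Let $b$ be the inner product on $Z_h$ with norm

$$\|(y,p)\|_b^2=\|y\|_\varepsilon^2+\alpha^{-1}\|p\|_\varepsilon^2 .$$

This is the form [12, (21)]. For $r\in Z_h$, the preconditioner of [12] is

$$P_{\rm SPD}\,r=\sum_{i=0}^Nw_i,\qquad w_i\in Z_i,\quad b(w_i,v)=(r,v)\quad\forall v\in Z_i .$$

If $w_i'$ are the local solutions for $r'$, then $(P_{\rm SPD}r,r')=\sum_i b(w_i,w_i')$. Thus $P_{\rm SPD}$ is symmetric and positive semidefinite.

Define $K:Z_h\to Z_h$ by $(Kw,v)=k(w,v)$. The preconditioned operator is $T=P_{\rm SPD}K=\sum_{i=0}^NT_i$, where

$$T_iw\in Z_i,\qquad b(T_iw,v)=k(w,v)\quad\forall v\in Z_i. \tag{6}$$

## 4. The robustness of $P_{\rm SPD}$

We begin with the test function of [2]. Write the elements of $Z_h$ as $(y,\varepsilon q)$, and define $J:Z_h\to Z_h$ by

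$$J(y,\varepsilon q)=(y-q,\,-\varepsilon(y+q)).$$

**Lemma 4.1.** *For all $w,v\in Z_h$,*

$$|k(w,v)|\le\|w\|_b\|v\|_b,\qquad k(w,Jw)=\|w\|_b^2,\qquad \|Jw\|_b^2=2\|w\|_b^2 .$$

*Proof.* For $w=(y,\varepsilon q)$ and $v=(\phi,\varepsilon\psi)$ we have $\|w\|_b^2=\|y\|_\varepsilon^2+\|q\|_\varepsilon^2$ and

$$k(w,v)=(y,\phi)-(q,\psi)-\varepsilon a(q,\phi)-\varepsilon a(y,\psi).$$

The first claim is the Cauchy–Schwarz inequality. For $\phi=y-q$ and $\psi=-y-q$ the mixed terms cancel, which gives the second. The third is the parallelogram law. □

To split a function over the subspaces we use two standard facts. First, if $g$ is affine on $\tau\in\mathcal T_h$, scaling to a reference triangle gives

$$\|g\|_{0,\tau}\simeq h\sup_\tau|g|,\qquad |g|_{1,\tau}\simeq\operatorname{osc}_\tau g. \tag{7}$$

Second, let $z$ range over all vertices of $\mathcal T_H$, including those on $\partial\Omega$. Let $\chi_z$ be the coarse hat function at $z$ and $\omega_z$ its patch, so that $\sum_z\chi_z=1$. Given $v\in V_h$, let $c_z$ be the mean of $v$ over $\omega_z$ if $z\in\Omega$, and let $c_z=0$ if $z\in\partial\Omega$. Then $g_z=v-c_z$ satisfies

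$$\|g_z\|_{0,\omega_z}\le\|v\|_{0,\omega_z},\qquad \|g_z\|_{0,\omega_z}\lesssim H|v|_{1,\omega_z}. \tag{8}$$

The first inequality holds because the mean is the best constant approximation. The second is the Poincaré inequality, where for $z\in\partial\Omega$ we use that $v$ vanishes on an edge of $\omega_z$. Its constant is uniform because the rescaled patches are piecewise affine images, with bounded distortion, of finitely many reference patches.

**Lemma 4.2.** *Under Assumption 2.1 there is $C_0\lesssim1$ such that every $v\in V_h$ can be written as $v=\sum_{i=0}^Nv_i$ with $v_i\in V_i$ and*

$$\sum_{i=0}^N\|v_i\|_\varepsilon^2\le C_0\|v\|_\varepsilon^2 .$$

*Proof.* Let $\delta=\beta\min_iH_i$, and let $\rho_i$ be the distance to $\Omega_i$ measured along paths in $\Omega$. Put $d_0=0$ and, for $i\ge1$,

$$d_i=\max\{0,\,1-\rho_i/\delta\},\qquad \theta_i=\max_{j\le i}d_j-\max_{j<i}d_j .$$

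Then $0\le\theta_i\le d_i\le1$ and $|\nabla\theta_i|\le2/\delta$, and the sum of the $\theta_i$ telescopes to $1$. A path in $\Omega$ from $\Omega_i$ to $\Omega\setminus\hat\Omega_i$ meets both $\partial\Omega_i$ and $\partial\hat\Omega_i$, so its length is at least $\delta$. Hence $\theta_i=0$ outside $\hat\Omega_i$. Define

$$v_0=\sum_zc_z\chi_z\in V_0,\qquad v_i=\sum_zI_h(\theta_i\chi_zg_z)\quad(i\ge1). \tag{9}$$

For each $z$, either $\chi_z$ or $g_z$ vanishes on $\partial\Omega$, so $v_i\in V_i$. Also $\sum_{i\ge1}v_i=I_h\sum_z\chi_z(v-c_z)=v-v_0$.

Fix $\tau\in\mathcal T_h$ and let $\eta=\theta_i\chi_z$, so that $0\le\eta\le1$ and $\operatorname{osc}_\tau\eta\lesssim h/H$. Linear interpolation increases neither the supremum norm nor the oscillation. Therefore (7) gives

$$\begin{aligned}
\|I_h(\eta g_z)\|_{0,\tau}&\lesssim h\sup_\tau|g_z|\lesssim\|g_z\|_{0,\tau},\\
|I_h(\eta g_z)|_{1,\tau}&\lesssim\operatorname{osc}_\tau g_z+(\operatorname{osc}_\tau\eta)\sup_\tau|g_z|\lesssim|v|_{1,\tau}+H^{-1}\|g_z\|_{0,\tau}.
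\end{aligned} \tag{10}$$

At most $3N^C$ pairs $(i,z)$ contribute on $\tau$, and each has $\tau\subset\omega_z$. Squaring, summing and using (8), we obtain

$$\sum_{i\ge1}\|v_i\|_\varepsilon^2\lesssim\sum_z\Big(\|g_z\|_{0,\omega_z}^2+\varepsilon|v|_{1,\omega_z}^2+\frac{\varepsilon}{H^2}\|g_z\|_{0,\omega_z}^2\Big)\lesssim\sum_z\|v\|_{\varepsilon,\omega_z}^2=3\|v\|_\varepsilon^2. \tag{11}$$

Finally, $v_0=v-\sum_{i\ge1}v_i$ satisfies $\|v_0\|_\varepsilon\lesssim\|v\|_\varepsilon$ by (5) and (11). □

Applied to each component, (5) and Lemma 4.2 hold with the same constants for $Z_h$, $Z_i$ and $\|\cdot\|_b$. We can now prove [12, Theorem 4.6].

**Theorem 4.3.** *Let Assumption 2.1 hold and let $\alpha>0$. Then $P_{\rm SPD}$ is positive definite. With $\tilde b(w,v)=(P_{\rm SPD}^{-1}w,v)$, every nonzero $w\in Z_h$ satisfies*

$$\frac1{2C_0}\le\sup_{0\ne v\in Z_h}\frac{k(w,v)}{\tilde b(w,w)^{1/2}\,\tilde b(v,v)^{1/2}}\le m. \tag{12}$$

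*The spectral condition number satisfies $\kappa(P_{\rm SPD}K)\le2mC_0$. These bounds are independent of $h$, $H$ and $\alpha$.*

*Proof.* Fix $w\in Z_h$ and put $E=\sum_{i=0}^N\|T_iw\|_b^2$. Taking $v=T_iw$ in (6) and summing gives

$$E=k(w,Tw)\le\|w\|_b\|Tw\|_b. \tag{13}$$

Split $Jw=\sum_iv_i$ by Lemma 4.2. By Lemma 4.1 and (6),

$$\|w\|_b^2=k(w,Jw)=\sum_{i=0}^Nb(T_iw,v_i)\le(2C_0E)^{1/2}\|w\|_b. \tag{14}$$

Thus $\|w\|_b^2\le2C_0E$, while $\|Tw\|_b^2\le mE$ by (5). Inserting (13) into both yields

$$\frac1{2C_0}\|w\|_b\le\|Tw\|_b\le m\|w\|_b .$$

So every eigenvalue of $T$ has modulus in $[1/(2C_0),m]$, which bounds $\kappa$. In particular $T$ is invertible, so the semidefinite operator $P_{\rm SPD}$ is definite.

Since $k(w,v)=\tilde b(Tw,v)$, the operator $T$ is self-adjoint for $\tilde b$, and the supremum in (12) equals $\|Tw\|_{\tilde b}/\|w\|_{\tilde b}$. This quotient lies between the smallest and the largest modulus of an eigenvalue. □

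**Remark 4.4.** In [12], discrete stability is inferred from continuous stability and the inclusion $Z_h\subset H_0^1(\Omega)^2$. For an indefinite form, inclusion alone is not enough. The issue does not arise here because $J$ maps $Z_h$ into itself.

## 5. Some further consequences of the argument

**5.1. The dependence on the overlap.** The statement of [12, Theorem 4.6] does not track $\beta$, but its proof gives a factor $1+\beta^{-1}$. Adding the strip estimate of Dryja and Widlund [5] to our proof gives the same factor.

**Proposition 5.1.** *In Lemma 4.2 and Theorem 4.3 one can take $C_0=C(1+\beta^{-1})$, with $C$ independent of $\beta$, $h$, $H$ and $\alpha$.*

*Proof.* In this proof the hidden constants do not depend on $\beta$. Let $\sigma=\delta+h$ and $S_j=\{x\in\Omega_j:\operatorname{dist}(x,\partial\Omega_j)\le\sigma\}$.

If a fine triangle $\tau\subset\Omega_j$ is not contained in $S_j$, then all $d_i$, and hence all $\theta_i$, are constant on $\tau$. Otherwise $\operatorname{osc}_\tau\theta_i\le\min\{1,2h/\delta\}\le3h/\sigma$. We use $\operatorname{osc}_\tau\eta\le\operatorname{osc}_\tau\chi_z+\operatorname{osc}_\tau\theta_i$ in (10). Then (11) becomes

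$$\sum_{i\ge1}\|v_i\|_\varepsilon^2\lesssim\|v\|_\varepsilon^2+\frac{\varepsilon}{\sigma^2}\sum_z\sum_{\Omega_j\subset\omega_z}\|g_z\|_{0,S_j}^2. \tag{15}$$

For $g\in H^1(\Omega_j)$ we have

$$\|g\|_{0,S_j}^2\lesssim\sigma\big(H^{-1}\|g\|_{0,\Omega_j}^2+H|g|_{1,\Omega_j}^2\big).$$

This is trivial if $\sigma$ exceeds half the inradius of $\Omega_j$. Otherwise, for $0<t<\sigma$, the points of $\Omega_j$ at distance $t$ from $\partial\Omega_j$ form the boundary of a triangle similar to $\Omega_j$, with ratio at least $1/2$. We apply the scaled trace inequality on that triangle and integrate in $t$.

By (8), the last term in (15) is therefore $\lesssim(H/\sigma)\,\varepsilon|v|_1^2\lesssim\beta^{-1}\|v\|_\varepsilon^2$. The coarse component is bounded as before. □

**5.2. The exact local solvers.** The indefinite preconditioner $P_{\rm SI}$ of [12] uses $k$ instead of $b$ in the local problems. Thus $\hat T=P_{\rm SI}K=\sum_{i=0}^N\hat T_i$, where

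$$\hat T_iw\in Z_i,\qquad k(\hat T_iw,v)=k(w,v)\quad\forall v\in Z_i .$$

These problems are uniquely solvable by Lemma 4.1, because $JZ_i\subset Z_i$.

**Proposition 5.2.** *Let Assumption 2.1 hold, and put $L=\sqrt2\,m$ and $\mu=(2\sqrt2\,C_0)^{-1}$. For all $w\in Z_h$ and $t\ge0$,*

$$\|\hat Tw\|_b\le L\|w\|_b,\qquad \|(\hat T+t)w\|_b\ge\mu\|w\|_b. \tag{16}$$

*Apply GMRES in the inner product $b$ to (4), preconditioned on the left by $P_{\rm SI}$. There is $n_0$, depending only on $m$ and $C_0$, such that every $n_0$ steps reduce the $b$-norm of the preconditioned residual by at least one half.*

*Proof.* Put $E=\sum_i\|\hat T_iw\|_b^2$. Testing the local problems with $J\hat T_iw$ gives

$$E=k(w,J\hat Tw)\le\sqrt2\,\|w\|_b\|\hat Tw\|_b .$$

Together with $\|\hat Tw\|_b^2\le mE$, this is the first bound. Estimate (14) holds with $k(\hat T_iw,v_i)$ in place of $b(T_iw,v_i)$. Hence

$$\frac{\|w\|_b^2}{2C_0}\le E+t\|w\|_b^2=k\big(w,J(\hat T+t)w\big)\le\sqrt2\,\|w\|_b\|(\hat T+t)w\|_b,$$

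which is the second bound.

For GMRES we use the usual contour integral estimate, see [14]. Complexify $Z_h$ and let

$$G=\{\zeta\in\mathbb C:\ |\zeta|\le2L,\ \operatorname{dist}(\zeta,(-\infty,0])\ge\mu/2\}.$$

By (16) and the triangle inequality, the spectrum of $\hat T$ lies in the interior of $G$, and $\|(\zeta-\hat T)^{-1}\|_b\le2/\mu$ on $\partial G$. Cauchy's formula gives, for every polynomial $Q$,

$$\|Q(\hat T)\|_b\le\frac{|\partial G|}{\pi\mu}\max_G|Q|. \tag{17}$$

The compact set $G$ omits $0$ and has connected complement. By Runge's theorem, $1/\zeta$ is a uniform limit on $G$ of polynomials $q$. Their coefficients may be taken real, since $G$ is symmetric about the real axis. Choose $Q(\zeta)=1-\zeta q(\zeta)$ so that the right side of (17) is at most $1/2$, and let $n_0=\deg Q$. This choice depends only on $L$ and $\mu$. The minimization property of GMRES now gives $\|r_{n+n_0}\|_b\le\|Q(\hat T)r_n\|_b\le\frac12\|r_n\|_b$ for the preconditioned residuals $r_n$. □

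Proposition 5.2 makes no claim about GMRES in the Euclidean inner product, or about controls acting on a proper subset of $\Omega$.
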